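\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Set}{\mathcal}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}

\title{The Cost of $k$-Limited-Access Schemes\\ for Every Number of Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-limited-access scheme replaces a binary linear index code with $T$ transmissions by a longer one in which every client combines at most $k$ transmissions. Existing guarantees for $n$ clients are essentially the better of sending $n$ uncoded transmissions and using a universal scheme with about $k2^{T/k}$. We determine the worst-case number of transmissions up to absolute constant factors for all $2\le k\le T\le n<2^T$. When $n=o(T2^{T/k})$, we show that it equals
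\[
(1+o(1))\,n\,\frac{T-k\log (n/T)}{T-\log (n/T)},
\]
uniformly in $k$. When $n=\Omega(T2^{T/k})$, it is $\Theta(k2^{T/k})$. The lower bounds hold for almost all instances. For every fixed $\epsilon>0$, a randomized algorithm with expected polynomial running time comes within a factor $1+\epsilon$ of the displayed value, provided that $T2^{T/k}/n$ is large enough in terms of $\epsilon$.
\end{abstract}

\section{Introduction}

Suppose that a server satisfies $n$ clients with an index code~\cite{baryossef} consisting of $T$ coded transmissions. A client who sees the whole coding matrix may learn what the others have requested~\cite{private}. To reduce this leakage, Karmoose, Song, Cardone and Fragouli~\cite{source} introduced $k$-limited-access schemes, in which the server sends $T_k\ge T$ transmissions and each client is shown only the $k$ or fewer rows that it needs.

The bound on $T_k$ in the main theorem of~\cite{source} was improved in~\cite{isit,journal} to $\min\{n,k2^{\lceil T/k\rceil}\}$. The first term is the cost of one transmission per client. The second is the cost of a \emph{universal} scheme, which serves all $2^T-1$ possible decoding vectors and is order-optimal when $n=\Theta(2^T)$. For fewer clients the bounds are far apart. For instance, when $k=3$ and $n=2^{T/5}$, the upper bound is $n$ and the lower bound is of order $n^{1/3}$.

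A server that knows its clients can do better than either term. Assume that it has already sent two rows $\bu_1,\bu_2$, and that two clients need vectors $\bd_1,\bd_2$ with $\bd_1+\bd_2=\bu_1+\bu_2$. The single extra row $\bd_1+\bu_1$ then serves both, with $k=2$. This suggests combining a small pool of shared rows with rows tailored to a few clients each. How much can be saved in this way on \emph{every} instance? Our contributions, for binary linear schemes with $2\le k\le T\le n<2^T$, are:
\begin{enumerate}
\item {\it Cost:} we find the worst-case $T_k$ up to absolute constant factors for all parameters, and up to a factor $1+o(1)$ when $n=o(T2^{T/k})$. Here $k$ may be constant or grow with $T$. In the above instance the answer is $(1/2+o(1))n$.
\item {\it Threshold:} we show that universal schemes are order-optimal in the worst case exactly when $n=\Omega(T2^{T/k})$.
\item {\it Efficiency:} for fixed $\epsilon>0$ and sufficiently large $T2^{T/k}/n$, we construct in expected polynomial time a scheme whose cost is at most $1+\epsilon$ times the worst-case optimum.
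\end{enumerate}

Section~\ref{sec:setup} states the problem and Section~\ref{sec:main} the results. Section~\ref{sec:constr} gives the constructions. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:concl} concludes. The lower bounds are proved in the Appendix.

\section{Setup and Problem Formulation}
\label{sec:setup}

\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$ and $N=2^T$, and $\log$ denotes the binary logarithm. For real functions on $\F^T$, $f*f'$ is the convolution $\bz\mapsto\sum_{\bx}f(\bx)f'(\bx+\bz)$, $ff'$ is the pointwise product, $\|f\|_1=\sum_{\bx}|f(\bx)|$ and $\|f\|_\infty=\max_{\bx}|f(\bx)|$.

\smallskip
\noindent\textbf{Index Coding.}
We use the model of~\cite{source}. The server holds $m$ messages. Client $i\in[n]$ knows those indexed by $\Set S_i$ and wants the one indexed by $q_i\notin\Set S_i$. A linear index code is a matrix $\mathbf A\in\F^{T\times m}$ of rank $T$. Client $i$ decodes from a combination $\mathbf g_i=\bd_i\mathbf A$ that has a $1$ in position $q_i$ and is supported on $\Set S_i\cup\{q_i\}$. The $\mathbf g_i$ are distinct and span the row space of $\mathbf A$.

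\smallskip
\noindent\textbf{Problem Formulation.}
An \emph{instance} is thus a set $\Set D=\{\bd_1,\dots,\bd_n\}$ of $n$ nonzero vectors spanning $\F^T$, so that $T\le n<2^T$. A list of rows \emph{serves} a vector if that vector is a sum of at most $k$ of them. A $k$-limited-access scheme transmits according to $\mathbf A_k=\mathbf P\mathbf A$, where the rows of $\mathbf P$ serve all of $\Set D$. Let $T_k(\Set D)$ be the least possible number of rows of $\mathbf P$, and let
\[
W_k(n,T)=\max_{\Set D}T_k(\Set D).
\]
Since $W_1(n,T)=n$, we assume $k\ge2$. Privacy enters only through the constraint $k$.

Requiring client $i$ to rebuild this particular $\mathbf g_i$ costs nothing in the worst case. Given $\Set D$, let the columns of $\mathbf A$ be all nonzero vectors of $\F^T$, and let $\Set S_i\cup\{q_i\}$ be the support of $\mathbf g_i$. All nonzero vectors in the row space of $\mathbf A$ have the same weight, so $\mathbf g_i$ is the only one from which client $i$ can decode.

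\section{Main Results}
\label{sec:main}

The answer depends on how $n$ compares with $T2^{T/k}$. Define
\begin{equation}
\nu=\log\frac nT,\qquad
\Delta=\frac Tk-\nu=\log\frac{T2^{T/k}}{n},
\end{equation}
and, when $\Delta>0$,
\begin{equation}
\Phi=n\,\frac{T-k\nu}{T-\nu}=\frac{nk\Delta}{T-\nu}.
\end{equation}
In this case $0\le\nu<T/2$, and hence
\begin{equation}
\Phi\le n,\qquad \Delta k2^{\nu}\le\Phi\le2\Delta k2^{\nu}.
\label{eq:phi}
\end{equation}

\begin{theorem}
\label{thm:main}
Let $2\le k\le T\le n<2^T$.
\begin{itemize}
\item If $\Delta\ge16$, then
\begin{equation}
1-\frac{2\log\Delta}{\Delta}<\frac{W_k(n,T)}{\Phi}\le1+\frac{32\log\Delta}{\Delta}.
\label{eq:sharp}
\end{equation}
\item For every value of $\Delta$,
\begin{equation}
\min\{2^{-\Delta},\tfrac1{16}\}\,k2^{T/k}<W_k(n,T)\le k2^{\lceil T/k\rceil}.
\label{eq:order}
\end{equation}
\end{itemize}
Each lower bound holds, with $T_k(\Set D)$ in place of $W_k(n,T)$, for all but a fraction $2^{2-nk}$ of the instances.

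Moreover, for every $\epsilon>0$ there are $\Delta_0$ and a randomized algorithm that, given $k$ and any instance with $\Delta\ge\Delta_0$, returns a valid $\mathbf P$ with at most $(1+\epsilon)\Phi$ rows. Its expected running time is polynomial in $n$, with a degree that depends only on $\epsilon$.
\end{theorem}

The upper bound in~\eqref{eq:order} is from~\cite{isit,journal}: split the coordinates into $k$ nearly equal blocks and send every vector supported on one block. The upper bound in~\eqref{eq:sharp} and the algorithm are obtained in Section~\ref{sec:constr}, and the lower bounds in the Appendix. Substituting in the theorem and using~\eqref{eq:phi} gives the following.

\begin{lemma}
\label{lem:regimes}
For all $2\le k\le T\le n<2^T$, with absolute implied constants and $\bar\Delta=\max\{\Delta,1\}$,
\[
W_k(n,T)=\Theta\big(\bar\Delta\,2^{-\bar\Delta}\,k2^{T/k}\big).
\]
If $n=o(T2^{T/k})$, then $W_k(n,T)=(1+o(1))\Phi$.
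\end{lemma}

A universal scheme with $s$ rows has $s\ge T\ge k$ and $(es/k)^k\ge2^T$, so $s\ge(k/e)2^{T/k}$. By Lemma~\ref{lem:regimes}, universal schemes can therefore be order-optimal if and only if $n=\Omega(T2^{T/k})$. This condition is far weaker than $n=\Theta(2^T)$ in general.

We close the section with three regimes, in each of which $T\to\infty$ and the earlier upper bound is $\Theta(n)$.

\smallskip
\noindent\textbf{$\bullet$ $k$ is constant and $n=2^{(\alpha+o(1))T}$ with $0<\alpha<1/k$.} Then
\[
W_k(n,T)=\Big(\frac{1-k\alpha}{1-\alpha}+o(1)\Big)n .
\]
The smallest $s\ge T$ with $\sum_{i=1}^k\binom si\ge n$ is only $\Theta(n^{1/k})$. This counting condition, stated with ``if and only if'' in~\cite{source,journal}, is thus necessary but not sufficient.

\smallskip
\noindent\textbf{$\bullet$ $n=\Theta(T^c)$ and $k\sim\zeta T/\log T$, where $c>1$ and $0<\zeta<1/(c-1)$ are constants.} Then
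\[
W_k(n,T)=\big(1-\zeta(c-1)+o(1)\big)n .
\]
So for polynomially many clients the saving grows linearly with $k$, throughout a range where the earlier bound equals $n$.

\smallskip
\noindent\textbf{$\bullet$ $k=o(T)$ and $n=\Theta(k2^{T/k})$.} Here the two earlier schemes have comparable cost, and both lose an unbounded factor:
\[
W_k(n,T)=(1+o(1))\,\frac{k}{k-1}\cdot\frac{\log(T/k)}{T/k}\,n .
\]

\section{Constructions of $k$-Limited-Access Schemes}
\label{sec:constr}

Assume $\Delta\ge16$. Let $\gamma=n/\Phi$, the number of clients that each row should pay for. We show that for every instance and every integer $\Gamma$ with $4\le\Gamma\le\Delta$,
\begin{equation}
T_k(\Set D)\le\Big(1+\frac{12}{\Gamma}+\frac{27\log\Delta}{\Delta}\Big)\Phi .
\label{eq:goal}
\end{equation}
Taking $\Gamma=\lfloor\Delta\rfloor$ gives the upper bound in~\eqref{eq:sharp}. When $\gamma$ is large we can round it to an integer and give each group of clients one tailored row. When $\gamma$ is small, rounding loses a constant factor, and the tailored rows must be shared along chains of clients.

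\medskip
\noindent\textbf{Case I: $\gamma\ge\Gamma$.}
We adapt to $k$ summands a construction of Alon, Bukh and Sudakov~\cite{abs}. The next lemma is a form of their Theorem~1.2. We include their argument because the algorithm uses it.

\begin{lemma}
\label{lem:univ}
For integers $g,h\ge1$ there is a set $\Set U\subseteq\F^h$ of size at most $12h^{1/g}2^{h-h/g}$ that contains a translate of every set of at most $g$ vectors.
\end{lemma}

\begin{IEEEproof}
Let $\delta=(2g^3h2^{-h})^{1/g}$. Since $2g^3\le4^g$, it suffices to achieve $|\Set U|\le3\delta2^h$. If $\delta\ge1$, take $\Set U=\F^h$. Otherwise keep each vector independently with probability $\delta$. A nonempty set of at most $g$ vectors has at least $2^h/g^2$ pairwise disjoint translates, chosen greedily. None of them lies in $\Set U$ with probability at most $\exp(-\delta^g2^h/g^2)=e^{-2gh}$. There are at most $2^{gh}$ such sets, and $(2/e^2)^{gh}<1/3$. By Markov's inequality, $|\Set U|>3\delta2^h$ with probability at most $1/3$. So $\Set U$ is as required with probability at least $1/3$.
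\end{IEEEproof}

\smallskip
\noindent{\it Example.} For $g=2$ and $h=4$, the seven vectors of the form $[*\ *\ 0\ 0]$ or $[0\ 0\ *\ *]$ suffice. Given two vectors, shift by the left half of the first together with the right half of the second.
\smallskip

Set $h_0=(T-\nu)/(k-1)$ and $\Lambda=h_0-\nu=k\Delta/(k-1)$, so that $h_0=\gamma\Lambda$ and $\Lambda\ge\Delta$. Let
\[
u=\lceil\nu\rceil,\qquad h=\lceil h_0\rceil,\qquad
g=\Big\lfloor\frac{h_0}{\Lambda+\log\Lambda}\Big\rfloor .
\]
Then $g\ge\gamma(1-\Delta^{-1}\log\Delta-\gamma^{-1})\ge\gamma/2\ge2$. Pad the vectors with zeros to length $u+(k-1)h\ge T$. The extra coordinates are deleted from all rows at the end. View each vector as a prefix of length $u$ followed by $k-1$ blocks of length $h$.

Divide $\Set D$ into at most $n/g+2^u$ groups, each consisting of at most $g$ vectors with a common prefix. With $\Set U$ from Lemma~\ref{lem:univ}, the rows of $\mathbf P$ are:
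\begin{itemize}
\item every vector that has an element of $\Set U$ in one block and zeros elsewhere;
\item for each group, one row $\bx$ that has the group's prefix, and whose $j$-th block translates the $j$-th blocks of the group into $\Set U$, for each $j\in[k-1]$.
\end{itemize}
For $\bd$ in the group, $\bd+\bx$ is a sum of $k-1$ rows of the first kind. Hence $\bd$ is served.

To count the rows, put $r=h/g\ge\Lambda+\log\Lambda$. We have $h^{1/g}\le2r$ and $2^h\le2^{\nu+\Lambda+1}$. Also $r2^{-r}\le2^{1-\Lambda}$, because $r2^{-r}$ decreases for $r\ge2$. Thus $|\Set U|\le96\cdot2^\nu$. Since $2^u\le k2^\nu$, \eqref{eq:phi} gives
\[
T_k(\Set D)\le\frac ng+97k2^\nu
\le\Big(1+\frac2\gamma+\frac{2\log\Delta+97}{\Delta}\Big)\Phi ,
\]
which implies~\eqref{eq:goal}.

\medskip
\noindent\textbf{Case II: $\gamma<\Gamma$.}
This case rests on the following bound.

\begin{lemma}
\label{lem:chain}
Let $k\ge2$, $b\ge16$ and $\mu$ be integers with $2^\mu\ge3b$ and $k\mu\le T$. Any $n$ distinct vectors of $\F^T$ can be served by at most
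\[
\Big(\frac{T-k\mu}{T-\mu}+\frac{12}{b}\Big)n+6kb^{10}2^\mu
\]
rows.
\end{lemma}

To deduce~\eqref{eq:goal}, take $b=\Gamma^2$ and $\mu=\lfloor\nu-10\log b\rfloor$, and note that $\log b\le2\log\Delta$. If $2^\mu<3b$, then $\nu\le11\log b+3\le23\log\Delta$. In that case one row per client suffices, because $n\le(1+\nu/\Delta)\Phi$. Otherwise the lemma applies, and its three terms satisfy
\[
n\,\frac{T-k\mu}{T-\mu}\le\Big(1+\frac{10\log b+1}{\Delta}\Big)\Phi,
\]
$12n/b\le12\Phi/\Gamma$, and $6kb^{10}2^\mu\le6k2^\nu\le6\Phi/\Delta$. Adding these gives~\eqref{eq:goal}.

We now prove Lemma~\ref{lem:chain}. Put
\[
R=2^\mu,\quad Q=R^{k-1},\quad
\theta=\frac{(k-1)\mu}{T-\mu},\quad J=\lfloor1/\theta\rfloor ,
\]
and $p=3kb^6R$. Then $1-\theta=(T-k\mu)/(T-\mu)$, $J\ge1$, and
\begin{equation}
RQ\le N\le RQ^{J+1}.
\label{eq:RQ}
\end{equation}
If $J\ge b$, then $\theta\le1/b$ and one row per vector suffices. So assume $J+1\le b$.

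Call a nonempty set $\Set B$ a \emph{batch} if it can be served by at most $(1-\theta+12/b)|\Set B|$ rows. We show that every set $\Set D'$ of $n'\ge2b^4p$ vectors contains a batch. The lemma follows by removing batches until fewer than $2b^4p=6kb^{10}R$ vectors remain, and giving each of these its own row.

Step~1 shows that $\Set D'$ has either many short linear dependencies or a large part with few. Step~2 finds a batch in the first situation, and Steps~3--5 find one in the second.

\smallskip
\noindent\textbf{Step~1: searching for dependencies.}
A \emph{star} is a family of $b^4$ pairwise disjoint sets of vectors, called \emph{petals}, with a common sum and a common size $\ell$, where $2\le\ell\le J+1$. We grow a list of stars in $\Set D'$ such that each vector lies in at most $b^2$ petals and any two petals share at most one vector. A vector is \emph{full} if it lies in $b^2$ petals.

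Suppose that fewer than $n'/2$ vectors are full. Join two non-full vectors if they lie in a common petal. This graph has maximum degree at most $b^2J\le b^3-1$. We can therefore greedily choose an independent set $\Set F$ of exactly $bp\le n'/(2b^3)$ vectors. If $\Set F$ contains a star, add that star to the list. Both properties of the list are preserved, and we repeat. The process ends in one of two ways:
\begin{enumerate}
\item[(a)] at least $n'/2$ vectors are full;
\item[(b)] we have a set $\Set F\subseteq\Set D'$ of $bp$ vectors with no star.
\end{enumerate}

\smallskip
\noindent\textbf{Step~2: outcome (a).}
Let $H$ be the number of petals in the list. Each has at most $b$ vectors, so $H\ge bn'/2$. In each petal designate one vector as its \emph{head}, and call the rest its \emph{tail}. Mark each vector of $\Set D'$ independently with probability $\eta=1/(2b^3)$. A petal is \emph{good} if its head is marked and no other petal that meets its tail has a marked head. The tails of good petals are pairwise disjoint.

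At most $b^3$ other petals meet the tail of a given petal. None of them contains its head, since two petals share at most one vector. Hence the petal is good with probability at least $\eta(1-b^3\eta)=\eta/2$, and the number $G$ of good petals satisfies $\E G\ge H/(4b^3)$.

Take as rows the marked vectors and the common sum of each star. Their number $X$ satisfies
\[
\E X\le\eta n'+H/b^4\le2H/b^4 .
\]
For each good petal, with head $\bu$ and tail $\bd_1,\dots,\bd_t$, add the rows $\bu+\bd_1+\dots+\bd_j$ for $1\le j\le t-1$. The partial sums for $j=0$ and $j=t$ are already rows. Each $\bd_j$ is the sum of two consecutive partial sums, so it is served. Since $t\le J\le1/\theta$, we have added $t-1\le(1-\theta)t$ rows for this tail.

The random variable $12G/b-X$ is at most $H$ and has mean at least $H/b^4$. It is therefore positive with probability at least $b^{-4}$. When it is, the union of the good tails, which has at least $G\ge1$ elements, is a batch.

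\smallskip
\noindent\textbf{Step~3: outcome (b), and the definition of chains.}
Let $r_\ell$ be the largest number of $\ell$-subsets of $\Set F$ with a common sum, so that $r_1=1$. We bound $r_\ell$ by the sunflower argument of~\cite{er}. For $2\le\ell\le J+1$, a maximal disjoint family of $\ell$-subsets with a given sum covers fewer than $\ell b^4$ vectors. Every $\ell$-subset with that sum contains one of these vectors. Thus $r_\ell\le\ell b^4r_{\ell-1}$, and $r_\ell\le b^{5\ell}$.

Split $\Set F$ into sets $\Set F_1,\dots,\Set F_b$ of size $p$. Let the vectors $\bd_j\in\Set F_j$ be independent and uniform. For every $\bz$ and every $S\subseteq[b]$ with $1\le|S|\le J+1$, we obtain
\begin{equation}
\Pr\Big[\sum_{j\in S}\bd_j=\bz\Big]\le\Big(\frac{b^5}{p}\Big)^{|S|}\le(3bR)^{-|S|}.
\label{eq:spread}
\end{equation}

Next we classify the positions $j=1,\dots,b$, starting from $w_0=N$:
\begin{itemize}
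\item if $w_{j-1}Q\le N$, then $j$ is \emph{open} and $w_j=w_{j-1}Q$;
\item otherwise $j$ is \emph{closed} and $w_j=w_{j-1}QR/N$.
\end{itemize}
An open position will use a new row and a closed one will not. Informally, $w_j$ measures how many choices remain for the latest row. Let $\Set C$ be the set of closed positions, and let $O(i,j)$ be the set of open positions in $\{i+1,\dots,j\}$. By~\eqref{eq:RQ}, a closed position does not increase $w$. Hence
\begin{equation}
w_j\le\min\{N,\;w_iQ^{|O(i,j)|}\}\qquad(i\le j).
\label{eq:w}
\end{equation}
In particular $w_b=NQ^b(R/N)^{|\Set C|}\le N$, which says that $|\Set C|\ge\theta b$.

Choose independent maps $\phi_1,\dots,\phi_b$ into $\F^T$. For open $j$, $\phi_j$ is a uniformly random linear map on $\F^{(k-2)\mu}$. For closed $j$, it is a uniformly random affine map on $\F^{(k-1)\mu}$. Cut the input of $\phi_j$ into blocks of $\mu$ bits, and attach the constant term, if there is one, to the first block. Every value of $\phi_j$ is then a sum of $k-2$ (open) or $k-1$ (closed) vectors from a list of at most $kR$ vectors. These lists together form the \emph{pool}, which has at most $bkR$ rows.

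A \emph{candidate} consists of a vector $\bx_0\in\F^T$ and, for each $j\in[b]$, a vector $\bd_j\in\Set F_j$ and an input $\by_j$ of $\phi_j$. It determines
\[
\bx_j=\begin{cases}
\bx_{j-1}+\bd_j+\phi_j(\by_j)&\text{if $j$ is open},\\
\bx_{j-1}&\text{if $j$ is closed}.
\end{cases}
\]
The candidate is a \emph{chain} if
\begin{equation}
\bx_{j-1}+\bd_j=\phi_j(\by_j)\quad\text{for all }j\in\Set C .
\label{eq:closed}
\end{equation}
For a chain, the pool and the rows $\bx_0,\dots,\bx_b$ serve $\bd_1,\dots,\bd_b$. Indeed, an open position uses two of the $\bx_j$ and $k-2$ pool rows, and a closed position uses one of the $\bx_j$ and $k-1$ pool rows. At most $1+(1-\theta)b$ of the $\bx_j$ are distinct.

\smallskip
\noindent{\it Example.} For $k=2$ and $T=7\mu/2$, the pattern closed, open, closed, open, open repeats. Every five clients need three new rows, in agreement with $1-\theta=3/5$.

\smallskip
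\noindent\textbf{Step~4: chains seldom share a client.}
Let $Z$ be the number of chains. Each candidate is a chain with probability $N^{-|\Set C|}$, as one sees by conditioning on the maps at the open positions. Fix $t\in[b]$, and let $Y_t$ be the number of ordered pairs of chains, possibly equal, with the same $\bd_t$. We claim that
\begin{equation}
\E Y_t\le\frac{10b^2}{p}\,(\E Z)^2 .
\label{eq:second}
\end{equation}

Draw two uniform candidates, independent apart from the condition $\bd_t=\bd_t'$. Let $\Set E_j$ be the event that both satisfy~\eqref{eq:closed} at all closed positions up to $j$. With the probability taken over the candidates and the maps, put
\[
\pi_j(\bz)=N^{2|\Set C\cap[j]|}\Pr[\Set E_j\text{ and }\bx_j+\bx_j'=\bz].
\]
Then $\pi_0\equiv1/N$ and $\E Y_t=\|\pi_b\|_1(\E Z)^2/p$. So we must show that $\|\pi_b\|_1\le10b^2$.

Let $\tau_j$ be the distribution of $\bd_j+\bd_j'$, and let $\sigma_j=(R/Q)\tau_j$. The random choices at position $j$ are independent of the earlier ones. If $j$ is open, then $\by_j=\by_j'$ with probability $R/Q$, and otherwise $\phi_j(\by_j+\by_j')$ is uniform. Hence
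\begin{equation}
\pi_j=\Big(1-\frac RQ\Big)\frac{\|\pi_{j-1}\|_1}{N}+\pi_{j-1}*\sigma_j .
\label{eq:recopen}
\end{equation}
Now let $j$ be closed. If $\by_j\ne\by_j'$, the two conditions at $j$ both hold with probability $N^{-2}$. If $\by_j=\by_j'$, which has probability $1/Q$, they both hold with probability $\tau_j(\bx_{j-1}+\bx_{j-1}')/N$. Hence $\pi_j\le\pi_{j-1}+(N/Q)\pi_{j-1}\tau_j$. Both recursions are monotone, so we only enlarge the $\pi_j$ by redefining them through~\eqref{eq:recopen} at open positions and through
\begin{equation}
\pi_j=\pi_{j-1}+\rho_j,\qquad\rho_j=\frac NR\,\pi_{j-1}\sigma_j
\label{eq:recclosed}
\end{equation}
at closed positions.

For $S\subseteq[b]$, let $\sigma_S$ be the convolution of the $\sigma_j$ with $j\in S$; the empty convolution is the unit mass at $\mathbf 0$. Note that $\|\sigma_S\|_1\le1$. Unrolling~\eqref{eq:recopen} and~\eqref{eq:recclosed} gives
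\begin{align}
\pi_j&=a_j+\sum_{i\in\Set C\cap[j]}\rho_i*\sigma_{O(i,j)},\label{eq:decomp}\\
\|\pi_j\|_1&=1+\sum_{i\in\Set C\cap[j]}\|\rho_i\|_1,\label{eq:mass}
\end{align}
where $a_j$ is a constant function with $0\le a_j\le\|\pi_j\|_1/N$.

Let $\kappa(S)=3bR$ if $t\in S$ and $\kappa(S)=1$ otherwise, and write $\kappa_j=\kappa([j])$. Since $\tau_t$ is the unit mass at $\mathbf 0$, applying~\eqref{eq:spread} to $S\setminus\{t\}$ yields
\begin{equation}
\|\sigma_S\|_\infty\le\frac{\kappa(S)}{3b\,Q^{|S|}}\qquad(1\le|S|\le J+1).
\label{eq:short}
\end{equation}
Further convolutions do not increase the maximum, so by~\eqref{eq:RQ},
\begin{equation}
\|\sigma_S\|_\infty\le\frac{\kappa(S)R}{3bN}\qquad(|S|\ge J+1).
\label{eq:long}
\end{equation}

We prove by induction on $j$ that
\begin{align}
\|\pi_j\|_\infty&\le3\kappa_j/w_j,\label{eq:A}\\
\|\rho_j\|_1&\le3\kappa_j/R\qquad\text{if }j\in\Set C.\label{eq:B}
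\end{align}
The case $j=0$ is clear. For the inductive step, we first note that if $i\in\Set C$, \eqref{eq:A} holds for $i-1$ and \eqref{eq:B} holds for $i$, then every $j\ge i$ and $S\subseteq\{i+1,\dots,j\}$ satisfy
\begin{equation}
\|\rho_i*\sigma_S\|_\infty\le\frac{\kappa_j}{b\min\{N,\;w_iQ^{|S|}\}}.
\label{eq:piece}
\end{equation}
If $|S|\ge J+1$, this follows by multiplying~\eqref{eq:B} and~\eqref{eq:long}. If $|S|\le J$, bound $\rho_i$ pointwise by $(N/R)\|\pi_{i-1}\|_\infty\sigma_i$ and apply~\eqref{eq:short} to $S\cup\{i\}$. This gives
\[
\|\rho_i*\sigma_S\|_\infty\le\frac NR\cdot\frac{3\kappa_{i-1}}{w_{i-1}}\cdot\frac{\kappa(S\cup\{i\})}{3b\,Q^{|S|+1}}
\le\frac{\kappa_j}{b\,w_iQ^{|S|}} .
\]

Assume now that \eqref{eq:A} and \eqref{eq:B} hold at all indices below $j$. By~\eqref{eq:mass} and $R\ge3b$, we have $\|\pi_{j-1}\|_1\le1+3b\kappa_j/R\le2\kappa_j$.

Suppose that $j$ is closed. Then
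\[
\|\rho_j\|_1=\frac NR\,(\pi_{j-1}*\sigma_j)(\mathbf 0),
\]
and we expand $\pi_{j-1}$ by~\eqref{eq:decomp}. The constant term contributes at most $2\kappa_j/N$ to the convolution. Each other term has the form $\rho_i*\sigma_S$ with $S=O(i,j-1)\cup\{j\}$. By~\eqref{eq:w}, $w_iQ^{|S|}\ge w_{j-1}Q>N$, so by~\eqref{eq:piece} such a term is at most $\kappa_j/(bN)$. There are at most $b$ of them, and~\eqref{eq:B} follows.

Whether $j$ is open or closed, \eqref{eq:mass} now gives $\|\pi_j\|_1\le2\kappa_j$, and so $a_j\le2\kappa_j/w_j$. By~\eqref{eq:w} and~\eqref{eq:piece}, each of the other terms in~\eqref{eq:decomp} is at most $\kappa_j/(bw_j)$. This proves~\eqref{eq:A} and completes the induction.

Finally, $\kappa_b=3bR$, so \eqref{eq:mass} and \eqref{eq:B} give $\|\pi_b\|_1\le1+9b^2$. This proves~\eqref{eq:second}.

\smallskip
\noindent\textbf{Step~5: paying for the pool.}
Call two chains disjoint if they have no $\bd_j$ in common. Let $M\le p$ be the largest number of pairwise disjoint chains, and let $Y=\sum_tY_t$. By Tur\'an's theorem, a graph with $Z\ge1$ vertices and $E$ edges has an independent set of size at least $Z^2/(Z+2E)$. In the graph joining non-disjoint chains we have $Z+2E\le Y$, and hence $Z\le\sqrt{MY}$. The Cauchy--Schwarz inequality and~\eqref{eq:second} give
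\[
\E M\ge\frac{(\E Z)^2}{\E Y}\ge\frac{p}{10b^3}.
\]
Thus $M\ge p/(20b^3)$ with probability at least $1/(20b^3)$. When this happens, every maximal family of disjoint chains has
\[
M'\ge\frac Mb\ge\frac{p}{20b^4}\ge bkR
\]
members. The $bM'$ vectors in these chains are served by at most
\[
bkR+M'\big(1+(1-\theta)b\big)\le\Big(1-\theta+\frac2b\Big)bM'
\]
rows, so they form a batch. This proves Lemma~\ref{lem:chain}, and with it~\eqref{eq:goal}. \hfill$\blacksquare$

\medskip
\noindent\textbf{Running Time.}
Given $\epsilon$, fix an integer $\Gamma\ge\max\{4,24/\epsilon\}$. Choose $\Delta_0\ge\max\{16,\Gamma\}$ with $27\log\Delta_0\le\epsilon\Delta_0/2$. For $\Delta\ge\Delta_0$, the right side of~\eqref{eq:goal} is at most $(1+\epsilon)\Phi$. Recall that $k\le T\le n$.

In Case~I we have $\nu=(1-1/\gamma)h_0\ge3h_0/4$, so $2^h\le2n^{4/3}$. We sample $\Set U$ and find the required translations by exhaustive search. We resample if $\Set U$ is too large or a translation is missing. The expected number of samples is at most three.

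In Case~II, $b$ depends only on $\epsilon$, and at most $n$ batches are removed. For each batch, Step~1 makes $O(b^2n)$ exhaustive searches for a star, each taking time $n^{O(b^5)}$. Step~2 succeeds after at most $b^4$ markings on average. In Step~5, once the maps and $\bd_1,\dots,\bd_b$ are fixed, \eqref{eq:closed} is a system of linear equations in the $O(bT)$ bits of $\bx_0,\by_1,\dots,\by_b$. One pass through the $p^b\le n^b$ tuples therefore finds a maximal family of disjoint chains. This family is large enough after at most $20b^3$ choices of the maps on average. The total expected time is polynomial in $n$, as claimed in Theorem~\ref{thm:main}.

\section{Related Work}
\label{sec:related}

The problem is due to Karmoose \emph{et al.}~\cite{source}. Their later papers~\cite{isit,journal} prove the bound $k2^{\lceil T/k\rceil}$ and its order-optimality for $n=\Theta(2^T)$. They also propose instance-dependent heuristics for small $n$ and $k$, one of which saves a row for each linear dependency that it removes. Step~2 builds on that idea.

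For $n=2^T-1$, $W_k(n,T)$ is the least length of a binary linear code with redundancy $T$ and covering radius at most $k$~\cite{cohen}. See~\cite{davydov} for recent constructions, and~\cite{liu} for an account of recent proofs that linear codes of any fixed radius approach the sphere-covering bound along a sequence of lengths. Such codes are universal schemes, so they can improve $k2^{\lceil T/k\rceil}$ by at most a constant factor. The quantity $T_k(\Set D)$ is also the space needed by a linear data structure that answers the queries $\Set D$ with $k$ probes~\cite{dgw}.

The closest earlier results concern additive bases, which correspond to $k=2$. Erd\H{o}s and Newman~\cite{en} bounded the size of a basis for a typical set of integers by counting, and our Appendix uses their method. Alon, Bukh and Sudakov~\cite{abs} showed that any $\sqrt N$ elements of a solvable group of large order $N$ have a basis of size $O(\sqrt N\log\log N/\log N)$, matching that count up to a constant factor. Case~I is their construction, applied block by block and with parameters chosen to retain the leading constant for every $k$.

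For $k=2$, the pattern of open and closed positions in Case~II is essentially that of the balanced caterpillars of Bukh and Conlon~\cite{bc}. Janzer, Sudakov and Tomon~\cite{jst} used these trees to find small subgraphs of prescribed average degree. In the Cayley graph generated by $\Set D$, such a subgraph may use the same generator on many edges, whereas a scheme gains only from \emph{distinct} clients. The dichotomy in Step~1 and the estimate~\eqref{eq:second} supply this distinctness, with losses that do not depend on $k$.

\section{Conclusion}
\label{sec:concl}

We determined the worst-case cost of binary $k$-limited-access schemes up to constant factors for every number of clients, and asymptotically when $n=o(T2^{T/k})$. In that range a random instance is essentially the hardest one, and tailored rows beat every universal scheme by an unbounded factor. We have not determined the leading constant when $n=\Omega(T2^{T/k})$; the window $n=\Theta(T2^{T/k})$ seems to need new ideas. It also remains open whether the factor $1+\epsilon$ can be reached deterministically, in a running time whose degree does not depend on $\epsilon$.

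\section*{Appendix}

We prove the lower bounds in Theorem~\ref{thm:main}. Let $\Set D$ be a uniformly random set of $n$ nonzero vectors of $\F^T$, and let $s$ be a real number with $k\le s\le N$. There are at most $(eN/s)^s$ sets of at most $s$ rows. Each of them serves $V\le(es/k)^k$ vectors, counting $\mathbf 0$. It serves all of $\Set D$ with probability at most $((V-1)/(N-1))^n\le(V/N)^n$. So the probability $P(s)$ that at most $s$ rows can serve $\Set D$ satisfies
\begin{equation}
\log P(s)\le s\log\frac{eN}{s}-n\Big(T-k\log\frac{es}{k}\Big).
\label{eq:count}
\end{equation}
The set $\Set D$ spans $\F^T$ with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. Hence, if $P(s)\le2^{-nk}$, the fraction of instances with $T_k(\Set D)\le s$ is at most $2^{2-nk}<1$.

For~\eqref{eq:sharp}, take
\[
s=\Big(1-\frac{2\log\Delta}{\Delta}\Big)\Phi=\frac{nk(\Delta-2\log\Delta)}{T-\nu}.
\]
By~\eqref{eq:phi} and $\Delta\ge16$, we have $s\le n$ and $8k2^\nu\le s\le2\Delta k2^\nu$. Therefore $\log(eN/s)\le T-\nu$ and $\log(es/k)\le\nu+\log(2e\Delta)$. Now~\eqref{eq:count} gives
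\begin{align*}
\log P(s)&\le nk(\Delta-2\log\Delta)-nk\big(\Delta-\log(2e\Delta)\big)\\
&=-nk\big(\log\Delta-\log(2e)\big)\le-nk .
\end{align*}

For~\eqref{eq:order}, take $s=\min\{2^{-\Delta},1/16\}\,k2^{T/k}$, so that $s\le kn/T\le n$. If $s<T$, then every instance has $T_k(\Set D)\ge T>s$, because $\Set D$ spans $\F^T$. Otherwise $s\ge T\ge k$. This forces $2^{T/k}\ge16$, and so $s\ge T\ge8$. Then~\eqref{eq:count} gives
\[
\log P(s)\le sT+nk\log\frac e{16}\le nk(\log e-3)\le-nk .
\]
This completes the proof of Theorem~\ref{thm:main}. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{baryossef} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, pp. 1479--1494, 2011.
\bibitem{private} M. Karmoose, L. Song, M. Cardone, and C. Fragouli, ``Private broadcasting: an index coding approach,'' arXiv:1701.04958, 2017.
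\bibitem{source} M. Karmoose, L. Song, M. Cardone, and C. Fragouli, ``Preserving privacy while broadcasting: $k$-limited-access schemes,'' arXiv:1705.08437, 2017.
\bibitem{isit} M. Karmoose, L. Song, M. Cardone, and C. Fragouli, ``Privacy in index coding: improved bounds and coding schemes,'' arXiv:1801.03892, 2018.
\bibitem{journal} M. Karmoose, L. Song, M. Cardone, and C. Fragouli, ``Privacy in index coding: $k$-limited-access schemes,'' arXiv:1809.08263, 2018.
\bibitem{abs} N. Alon, B. Bukh, and B. Sudakov, ``Discrete Kakeya-type problems and small bases,'' \emph{Israel J. Math.}, vol. 174, 2009; arXiv:0711.1604.
\bibitem{er} P. Erd\H{o}s and R. Rado, ``Intersection theorems for systems of sets,'' \emph{J. London Math. Soc.}, vol. 35, pp. 85--90, 1960.
\bibitem{cohen} G. Cohen, I. Honkala, S. Litsyn, and A. Lobstein, \emph{Covering Codes}. North-Holland, 1997.
\bibitem{davydov} A. A. Davydov, S. Marcugini, F. Pambianco, and S. Wu, ``Further results on binary linear covering codes and saturating sets in projective spaces,'' arXiv:2609.16078, 2026.
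\bibitem{liu} M. Liu, ``The minimum density of binary covering codes,'' arXiv:2612.45940.
\bibitem{dgw} Z. Dvir, A. Golovnev, and O. Weinstein, ``Static data structure lower bounds imply rigidity,'' in \emph{Proc. ACM STOC}, 2019.
\bibitem{en} P. Erd\H{o}s and D. J. Newman, ``Bases for sets of integers,'' \emph{J. Number Theory}, vol. 9, pp. 420--425, 1977.
\bibitem{bc} B. Bukh and D. Conlon, ``Rational exponents in extremal graph theory,'' \emph{J. Eur. Math. Soc.}, vol. 20, pp. 1747--1757, 2018.
\bibitem{jst} O. Janzer, B. Sudakov, and I. Tomon, ``Small subgraphs with large average degree,'' arXiv:2207.02170, 2022.
\end{thebibliography}

\end{document}
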